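\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exa}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\title{Uniqueness of Viscosity Solutions for Optimal Switching with Risk of Default and an Arbitrary Set of Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider the variational inequalities of optimal switching with risk of default when the set of modes is arbitrary, possibly uncountable. A Zeno chain is an infinite sequence of switches, made along a convergent sequence of points, whose accumulated cost is bounded above. For locally Lipschitz dynamics of linear growth and Lipschitz generators, we prove that if there is no Zeno chain, the finite horizon system has at most one continuous viscosity solution whose polynomial growth is uniform in the mode. No regularity is asked of the costs. The switching costs must be nonnegative, at least locally after a bounded shift of each unknown. For regular data (uniformly Lipschitz dynamics, equicontinuous payoffs depending only on time and state, zero terminal value, nonnegative switching costs with equicontinuous logarithms), we also prove existence, show that the absence of Zeno chains is necessary for uniqueness, and describe all equicontinuous solutions. Corresponding results hold in infinite horizon under a Lyapunov condition.
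\end{abstract}

\noindent{\bf AMS Classification subjects}: 49L25; 60G40; 93E20; 35R45.
\medskip

\noindent{\bf Keywords}: Switching; Default; Infinite systems of variational inequalities; Viscosity solutions; Variational principle; Stopping times.

\section{Introduction}

Let $\I$ be a nonempty set. This paper is about the systems, indexed by $i\in\I$,
\begin{equation}\label{P}
\begin{cases}
\min\{v_i-M_iv,\ -\partial_tv_i-\A_iv_i-\psi_i(t,x,v,\sigma_i^\top Dv_i)\}=0&\text{in }(0,T)\times\R^k,\\
v_i(T,\cdot)=h_i,
\end{cases}
\end{equation}
and
\begin{equation}\label{E}
\min\{v_i-M_iv,\ rv_i-\A_iv_i-\psi_i(x,v,\sigma_i^\top Dv_i)\}=0\quad\text{in }\R^k,
\end{equation}
where $v=(v_j)_{j\in\I}$ and
\[
M_iv=\sup_{j\in\I}(v_j-g_{ij})\vee(-F_i),\qquad
\A_i=\tfrac12\mathrm{Tr}(\sigma_i\sigma_i^\top D^2)+b_i\cdot D .
\]
Costs may be infinite. The usual maximum over $j\ne i$ corresponds to $g_{ii}=+\infty$.

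These are the dynamic programming equations of a plant which earns $\psi_i$ in mode $i$, pays $g_{ij}$ to pass to mode $j$, and pays $F_i$ to close for good. Infinitely many modes appear when the mode is a number of installed units with no upper bound, or a continuous setting of the plant. If adding a unit gets cheaper as the plant grows, the costs are not bounded away from zero. One may then ask:

$(i)$ for which costs does the system still determine the value of the plant?

$(ii)$ when it does not, what are the other solutions?
\medskip

For finite $\I$ there is a large literature, both probabilistic \cite{DHP} and analytic \cite{EH}. Our starting point is the uniqueness theorem of El Asri \cite{E}, for finitely many modes, a common diffusion, continuous data of polynomial growth, and $g_{ij}\ge\alpha>0$. Hamad\`ene and Morlais \cite{HM} need only that every loop of switches has positive cost (the no free loop condition), and allow monotone coupling in $\psi_i$. Hamad\`ene, Mnif and Neffati \cite{HMN} remove the monotonicity. Signed costs are treated in \cite{EF,LNO}, non-local operators in \cite{LNO,HMN2}, the infinite horizon in \cite{EFO}, and costs discontinuous in time in \cite{HJO}. An example in \cite{Al} shows that a free loop can destroy uniqueness.

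In all these works $\I$ is finite, and the usual comparison argument depends on it: a maximum point is passed from mode to mode until some mode is repeated. Two earlier lines of work come closer to our setting. Fuhrman and Morlais \cite{FM} allow infinitely many modes, but they bypass the system and represent the value by one constrained backward equation. In impulse control there is a continuum of actions, and comparison follows from the strict supersolution method of Ishii \cite{I,S}, which relies on a positive fixed cost or on a strict supersolution in its place. Neither standard hypothesis is the right one for an arbitrary $\I$. In Example \ref{ex1} every loop has positive cost and every mode has a positive exit cost, yet uniqueness may fail. For other values of the parameter it holds, although no bounded supersolution is uniformly strict.

We show that the relevant obstruction is an infinite chain of switches of finite cost, which we call a Zeno chain.
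\begin{itemize}
\item Under H1--H3 below, a continuous solution of \eqref{P} with uniform polynomial growth is determined by its terminal value and its behaviour along Zeno chains. It is therefore unique if there are none (Theorem \ref{T1}). The set $\I$ is arbitrary, the diffusion depends on the mode, the coupling need not be monotone, and $g_{ij}$, $F_i$ need not even be measurable. For finite $\I$ and continuous costs, this contains the finite horizon uniqueness statements for continuous solutions in \cite{E,EH,HM,HMN}.
\item Under the additional assumption R, which the finite horizon data of \cite{E} satisfy, a solution exists, and it is unique \emph{if and only if} there is no Zeno chain. Every equicontinuous solution is the value of the same problem with a modified default cost (Theorem \ref{T2}).
\item The corresponding statements hold for \eqref{E} under a Lyapunov condition (Theorems \ref{T3} and \ref{T4}).
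\end{itemize}
Existence and necessity are proved only under R. We do not treat non-local operators or discontinuous solutions.

The main tool is Lemma \ref{chain}, which produces a Zeno chain where the finite theory produces a loop. Its proof combines the quadratic perturbations of Borwein and Preiss \cite{BP} with the selection of nearly maximal successors of Brezis and Browder \cite{BB}. It is applied to a convex perturbation of the subsolution, a variant of the device of \cite{I}.

Section 2 contains the assumptions and definitions. In Section 3 we construct the value of the switching problem. Sections 4 and 5 treat uniqueness in finite and in infinite horizon.

\section{Assumptions and formulation of the problem}

\textbf{In finite horizon}

We write $z=(t,x)$, $E=[0,T]\times\R^k$ and $O=(0,T)\times\R^k$. A family of functions $(v_i)$ is \emph{locally bounded} if $\sup_i|v_i|$ is. Let $\C$ be the class of families of continuous functions on $E$ with $\sup_i|v_i(t,x)|\le C(1+|x|^\mu)$ for some $C,\mu\geq0$. Equicontinuity is not part of this definition.
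\medskip

{\bf H1}: $b_i:E\to\R^k$ and $\sigma_i:E\to\R^{k\times d}$ are continuous, and locally Lipschitz in $x$ uniformly in $t$, with constants that may depend on $i$. Moreover $\sup_i(|b_i|+|\sigma_i|)\le C(1+|x|)$.
\medskip

{\bf H2}: $\psi_i:E\times\ell^\infty(\I)\times\R^d\to\R$, the family $(\psi_i(\cdot,0,0))$ is locally bounded, and for a constant $K\ge0$,
\[
|\psi_i(z,y,q)-\psi_i(z,y',q')|\le K(\|y-y'\|_\infty+|q-q'|).
\]
The map $z\mapsto\psi_i(z,v(z),q)$ is continuous for every $q$ and every locally bounded family $v$ of continuous functions.
\medskip

{\bf H3}: $g_{ij}$ and $F_i$ are functions from $E$ to $(-\infty,+\infty]$. For each point of $E$ there are a neighbourhood $U$ and a bounded family of real numbers $(p_i)$ such that $g_{ij}\ge p_j-p_i$ on $U$ for all $i,j$.
\medskip

Nonnegative switching costs satisfy H3 with $p=0$. We call $\psi$ \emph{monotone} if $\psi_i(z,y,q)\le\psi_i(z,y',q)$ whenever $y\le y'$ and $y_i=y_i'$. Let $\overline M_iv$ denote the upper semicontinuous envelope of $M_iv$.

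\begin{defi}\label{def}
Let $v$ be a locally bounded family of continuous functions on $E$. For $\varphi\in C^{1,2}$ set
\[
\mathcal E_i[\varphi](z)=-\partial_t\varphi(z)-\A_i\varphi(z)-\psi_i\big(z,v(z),\sigma_i^\top D\varphi(z)\big).
\]
We say that $v$ is a \emph{supersolution} if, for every $i$, $v_i\ge M_iv$ on $O$ and $\mathcal E_i[\varphi]\ge0$ at every local minimum of $v_i-\varphi$ in $O$. It is a \emph{subsolution} if, for every $i$, $\mathcal E_i[\varphi]\le0$ at every local maximum of $v_i-\varphi$ in $O$ where $v_i>\overline M_iv$. It is a \emph{solution} of \eqref{P} if it is both and $v_i(T,\cdot)=h_i$.
\end{defi}

For finite $\I$ and continuous costs this is the definition used in \cite{E}. Note that $v_i\ge M_iv$ is required at every point of $O$, also when the costs are discontinuous.

\begin{defi}
A \emph{Zeno chain} is a sequence $(i_n,z_n)_{n\ge0}$ in $\I\times E$ such that $(z_n)$ converges in $E$ and
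\[
\sup_N\sum_{n=1}^Ng_{i_{n-1}i_n}(z_n)<+\infty .
\]
Condition {\bf Z} is that there is no Zeno chain.
\end{defi}

For compact sets of modes, Z can be checked with closed measures, as in Ma\~n\'e's approach to Lagrangian systems \cite{Ma}. Call \emph{circulation} a Borel probability on $\I\times\I$ whose two marginals coincide.

\begin{pro}\label{compact}
Let $\I$ be a compact metric space and let $(z,i,j)\mapsto g_{ij}(z)\in(-\infty,+\infty]$ be lower semicontinuous. If
\begin{equation}\label{circ}
\int g_{ij}(z)\,\nu(di,dj)>0\quad\text{for every }z\in E\text{ and every circulation }\nu,
\end{equation}
then H3 and Z hold. If $g\ge0$, then Z implies \eqref{circ}. For finite $\I$, \eqref{circ} is the no free loop condition.
\end{pro}

\begin{proof}
Fix $z$ and let $U_N=\{z'\in E:|z'-z|\le1/N\}$. We claim that for some $N$, any $N$ consecutive switches made at points of $U_N$ cost at least $1$. Otherwise, for each $N$ take such a chain of cost less than $1$, and form the measure $\frac1N\sum_{n=1}^N\delta_{(z_n,i_{n-1},i_n)}$. A weak limit point of these measures is $\delta_z\otimes\nu$ with $\nu$ a circulation. Lower semicontinuity gives $\int g(z)\,d\nu\le0$, against \eqref{circ}.

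Take $C\ge0$ with $g\ge-C$ on $U_N$. Then $n$ consecutive switches in $U_N$ cost at least $\lfloor n/N\rfloor-CN$, so no Zeno chain converges to $z$. Let $-p_i$ be the infimum of the costs of finite chains in $U_N$ that start from $i$, the empty chain included. Then $0\le p_i\le CN$ and $-p_i\le g_{ij}-p_j$ on $U_N$. This is H3.

Suppose $g\ge0$ and $\int g(z)\,d\nu=0$. A stationary Markov chain $(i_n)$ whose consecutive pairs have law $\nu$ almost surely pays nothing at $z$, so Z fails. Finally, on a finite set every circulation is a convex combination of uniform measures on the edges of simple loops.
\end{proof}

For existence and for the converse of the uniqueness theorem we use the following assumption.
\medskip

{\bf R}: $(i)$ $b_i,\sigma_i$ are Lipschitz in $x$ with a constant independent of $i$ and $t$.

$(ii)$ $\psi_i$ depends on $z$ only. The families $(\psi_i)$ and $(F_i)$ are equicontinuous and belong to $\C$. Moreover $h_i=0$ and $F_i(T,\cdot)\ge0$.

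$(iii)$ $g_{ij}$ has values in $[0,+\infty]$. For every compact $Q\subset E$ and $\eps>0$ there is $\delta>0$ such that
\begin{equation}\label{log}
g_{ij}(z')\le(1+\eps)g_{ij}(z)\qquad(i,j\in\I,\ z,z'\in Q,\ |z-z'|\le\delta).
\end{equation}

Part $(iii)$ holds for arbitrary constant costs in $[0,+\infty]$, and for finitely many positive continuous costs. Note that R implies H2, with $K=0$, and H3.
\medskip

\noindent\textbf{In infinite horizon}

Here $r>0$, the data do not depend on $t$, and $E=O=\R^k$. We keep H1--H3 and the two definitions, with $rv_i(x)$ in place of $-\partial_t\varphi$ and without terminal condition. We add:
\medskip

{\bf H4}: there are $c>0$ and $W\in C^2(\R^k)$, with $W\ge1$ and $W\to\infty$ at infinity, such that for all $i$,
\[
\A_iW+K|\sigma_i^\top DW|+KW\le(r-c)W .
\]

Let $\C_W$ be the class of locally bounded families of continuous functions with $\sup_i|v_i|=o(W)$ at infinity. In infinite horizon, R is understood with $\C_W$ in place of $\C$, without the conditions at $T$, and with $W$ of polynomial growth.

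\begin{rem}
Given $\mu$, H1 implies H4 with $W=(1+|x|^2)^{(\mu+1)/2}$ when $r$ is large. If $K=0$ and $\sup_i(|b_i|+|\sigma_i|)=o(|x|)$, then H4 holds for every $r>0$ with $W=(R^2+|x|^2)^{(\mu+1)/2}$ and $R$ large.

The infinite horizon uniqueness statement of \cite{E} has no condition of this kind, but one is needed. Take $k=1$, $\sigma_i=0$, $b_i(x)=rx/2$, $\psi_i=0$, $F_i=1$ and $g_{ij}=1$ for $i\ne j$. Then $v_i(x)=ax^2$ solves \eqref{E} for every $a\ge0$.
\end{rem}

\section{The optimal switching problem}

In this section H1 and R are in force. We use the standard scheme of iterated optimal stopping (see \cite{DHP}), in which each iteration allows one more switch. Since no bound on the number of switches is available, we need continuity estimates that do not depend on it.

\begin{lem}\label{trunc}
Let $Q\subset E$ be compact and let $(\varphi_\alpha)$ be bounded and equicontinuous on $Q$. Let each $c_\alpha$ be a finite or infinite sum of switching costs. Then the functions
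\[
\sup_{\alpha\in J}(\varphi_\alpha-c_\alpha)\vee(-F_i),
\]
where $i\in\I$ and $J$ is any set of indices, are equicontinuous on $Q$.
\end{lem}

\begin{proof}
Let $A$ bound all $|\varphi_\alpha|$ and $|F_i|$ on $Q$. Replacing $c_\alpha$ by $c_\alpha\wedge2A$ does not change these functions. By \eqref{log}, $c_\alpha\wedge2A$ varies by at most $2A\eps$ between points at distance at most $\delta$.
\end{proof}

\subsection{In finite horizon with risk of default}

Let $B$ be a $d$-dimensional Brownian motion with its completed filtration. In mode $i$, let $X$ solve $dX_s=b_i(s,X_s)ds+\sigma_i(s,X_s)dB_s$, $X_t=x$, and put $L_i=\partial_t+\A_i$. For $\ell$ continuous, of polynomial growth and with $\ell(T,\cdot)\le0$, set
\[
S_i\ell(t,x)=\sup_{t\le\tau\le T}\EE\Big[\int_t^\tau\psi_i(s,X_s)ds+\ell(\tau,X_\tau)1_{\{\tau<T\}}\Big],
\]
the supremum being over stopping times. We use the following facts from \cite[Sections 2 and 8]{EK}. The function $y=S_i\ell$ is continuous, $y\ge\ell$, $y(T,\cdot)=0$, and $y$ is a viscosity solution of $\min\{y-\ell,-L_iy-\psi_i\}=0$. The process $y(s,X_s)+\int_t^s\psi_i$ is a supermartingale on $[t,T]$, and a martingale until $y(s,X_s)$ first equals $\ell(s,X_s)$.

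Define
\begin{equation}\label{scheme}
\ell_i^0=-F_i,\qquad V_i^n=S_i\ell_i^n,\qquad\ell_i^{n+1}=M_iV^n .
\end{equation}

\begin{pro}\label{exist}
The scheme \eqref{scheme} is well defined and increases to an equicontinuous solution $V\in\C$ of \eqref{P}.
\end{pro}

We call $V$ the \emph{value}, and write $V[F]$ to show its dependence on the default costs.

\begin{proof}
Steps 1--4 are carried out by induction on $n$, with constants independent of $n$. They show that $V^n$ is equicontinuous. By Lemma \ref{trunc}, $\ell_i^{n+1}$ is then continuous, and clearly $\ell^{n+1}_i(T,\cdot)\le0$. So the next stage is defined.

\emph{Step 1: bounds.} Let $\mu$ be a growth exponent of $(\psi_i)$ and $(F_i)$. Put
\[
W_\nu=e^{\gamma(T-t)}(1+|x|^2)^{\nu/2},\qquad\varrho(t,x,x')=e^{\gamma(T-t)}|x-x'|^2 .
\]
Fix $\gamma>0$ so large that $-L_iW_\nu\ge W_\nu$ for $\nu\in\{\mu,\mu+3\}$ and all $i$, and that $e^s\varrho(s,X_s,X_s')$ is a supermartingale for any two solutions $X,X'$ in the same mode. This is possible by H1 and R$(i)$.

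Take $C$ with $|\psi_i|,|F_i|\le CW_\mu$. By It\^o's formula, $\ell\le CW_\mu$ implies $S_i\ell\le CW_\mu$. Since $g\ge0$, we get $-F_i\le\ell_i^n\le V_i^n\le CW_\mu$. Hence $\Gamma(x)=CW_\mu(0,x)$ bounds $|\psi_i|$, $|F_i|$, $|\ell^n_i|$ and $|V_i^n|$. Let $W$ be a multiple of $W_{\mu+3}$ with $W\ge1+\Gamma$.

\emph{Step 2: the obstacles.} Fix $\eps\in(0,1)$ and let
\[
\Theta(t,x,x')=\eps W(t,x)+\eps W(t,x')+N\varrho(t,x,x').
\]
The process $e^s\Theta(s,X_s,X'_s)$ is a nonnegative supermartingale. So for every stopping time $\tau\in[t,T]$,
\begin{equation}\label{super}
\EE\Big[\int_t^\tau\Theta(s,X_s,X_s')ds+\Theta(\tau,X_\tau,X_\tau')\Big]\le\Theta(t,x,x').
\end{equation}
The function $\eps W-2\Gamma$ is bounded below and tends to $+\infty$ with $|x|$. We can therefore choose $R$, as large as we wish, so that
\begin{equation}\label{far}
\Theta(t,x,x')\ge2\Gamma(x)+2\Gamma(x')
\end{equation}
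whenever $|x|\vee|x'|>R$. Say that $z,z'$ are \emph{close} if $|x|,|x'|\le R$, $|x-x'|\le\delta$ and $|t-t'|\le\delta$. Choose $\delta$ so that between close points $\psi_i$ and $F_i$ vary by at most $\eps$ and $g_{ij}(z')\le(1+\eps)g_{ij}(z)$. Then choose $N$ so that \eqref{far} holds whenever $(t,x),(t,x')$ are not close. In all cases,
\begin{equation}\label{psi}
(1+\eps)\psi_i(t,x)-\psi_i(t,x')\le\Theta(t,x,x').
\end{equation}

Let $z,z'\in E$. Let $\vartheta$ be a number with $\vartheta\ge\eps W(z)$ if $z,z'$ are close, and $\vartheta\ge2\Gamma(x)+2\Gamma(x')$ otherwise. Then $(1+\eps)\ell_i^0(z)\le\ell_i^0(z')+\vartheta$, and
\begin{equation}\label{obst}
\begin{gathered}
(1+\eps)V_j^n(z)\le V_j^n(z')+\vartheta\ \text{ for all }j\\
\Longrightarrow\quad(1+\eps)\ell_i^{n+1}(z)\le\ell_i^{n+1}(z')+\vartheta\ \text{ for all }i .
\end{gathered}
\end{equation}
For close points this follows from $-(1+\eps)g_{ij}(z)\le-g_{ij}(z')$. For other points it follows from the bound $\Gamma$.

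\emph{Step 3: continuity in $x$.} Use the same stopping time for the initial points $x$ and $x'$. By \eqref{super}, \eqref{psi} and \eqref{obst}, induction gives
\begin{equation}\label{space}
(1+\eps)V_i^n(t,x)\le V_i^n(t,x')+\Theta(t,x,x').
\end{equation}

\emph{Step 4: continuity in $(t,x)$.} Fix $z_1=(t_1,x_1)$ with $|x_1|\le R$. For $t\le t_1$ let
\[
\Xi(t,x)=\Theta(t,x,x_1)+N'(t_1-t).
\]
We have $-L_i\Xi\ge N'+\eps W-C'N(1+|x|^2)$, with $C'$ independent of $i$ and $z_1$, while $\Gamma+|x|^2=o(W)$. Choose $N'$, independent of $i$ and $z_1$, so that $-L_i\Xi\ge2\Gamma$, and $\Xi(z)\ge2\Gamma(x)+2\Gamma(x_1)$ when $z,z_1$ are not close. Then, for stopping times $\tau\in[t,t_1]$,
\begin{equation}\label{xi}
\EE\Big[\int_t^\tau2\Gamma(X_s)ds+\Xi(\tau,X_\tau)\Big]\le\Xi(z).
\end{equation}
The supermartingale property, \eqref{space} at time $t_1$, and \eqref{xi} give
\[
V_i^n(z)\ge(1+\eps)V_i^n(z_1)-\Xi(z).
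\]
We claim that also
\begin{equation}\label{time}
(1+\eps)V_i^n(z)\le V_i^n(z_1)+\Xi(z)\qquad(t\le t_1).
\end{equation}
By Step 2 and the induction hypothesis,
\[
(1+\eps)\ell_i^n\le\ell_i^n(z_1)+\Xi\le V_i^n(z_1)+\Xi .
\]
So \eqref{time} holds where $V_i^n=\ell_i^n$. By \eqref{space} it holds at $t=t_1$. Stop $X$ when one of these two events first occurs. The martingale property and \eqref{xi} then give \eqref{time}.

Altogether, for $t\le t_1$,
\[
|V_i^n(z)-V_i^n(z_1)|\le\Xi(z)+\eps\Gamma(x)+\eps\Gamma(x_1).
\]
As $\eps$ is arbitrary, $(V_i^n)_{i,n}$ is equicontinuous.

\emph{Step 5: the limit.} Since $\ell^1\ge\ell^0$, the scheme increases. Its limit $V\in\C$ is equicontinuous. Exchanging suprema gives $\ell_i^n\uparrow M_iV$, and $M_iV$ is continuous by Lemma \ref{trunc}. By Dini's theorem both convergences are locally uniform for each $i$. Stability of viscosity solutions \cite[Section 6]{CIL} shows that $V$ solves \eqref{P}.
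\end{proof}

\subsection{In infinite horizon with risk of default}

Assume also H4 with $K=0$. Decreasing $c$, we may suppose $c<\min(r,1)$. For continuous $\ell$ with $|\ell|\le CW$, set
\[
S_i\ell(x)=\sup_\tau\EE\Big[\int_0^\tau e^{-rs}\psi_i(X_s)ds+e^{-r\tau}\ell(X_\tau)1_{\{\tau<\infty\}}\Big].
\]
The process $e^{-(r-c)s}W(X_s)$ is a supermartingale. Hence the value $y_T$ obtained with $\tau\le T$ satisfies $0\le S_i\ell-y_T\le C'e^{-cT}W$. By \cite[Section 8]{EK}, $(t,x)\mapsto y_{T-t}(x)$ is a continuous viscosity solution of the discounted parabolic obstacle problem. Letting $T\to\infty$, we see that $y=S_i\ell$ is continuous and solves $\min\{y-\ell,\,ry-\A_iy-\psi_i\}=0$.

\begin{pro}\label{exist2}
With this $S_i$, the scheme \eqref{scheme} is well defined and increases to an equicontinuous solution $V=V[F]\in\C_W$ of \eqref{E}.
\end{pro}

\begin{proof}
For each $\eta>0$ we have $|\psi_i|,|F_i|\le\eta W+C_\eta$. The function
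\[
\Gamma_\eta=(1+1/c)\eta W+(1+1/r)C_\eta
\]
satisfies $(r-\A_i)\Gamma_\eta\ge|\psi_i|$ and $\Gamma_\eta\ge|F_i|$. As in Step 1, $\Gamma=\inf_\eta\Gamma_\eta$ bounds the data and the scheme. It is locally bounded and is $o(W)$. Multiply $W$ by a constant so that $cW\ge1+\Gamma$.

For some $\gamma>0$, $e^{-\gamma s}|X_s-X_s'|^2$ is a supermartingale in every mode. By concavity, so is $e^{-a\gamma s/2}|X_s-X_s'|^a$ for $0<a\le2$. Choose $a$ with $a\gamma/2\le r-c$, and define $\Theta$ with $\varrho=|x-x'|^a$. Then $e^{-(r-c)s}\Theta(X_s,X'_s)$ is a supermartingale, so
\[
\EE\Big[\int_0^\tau ce^{-rs}\Theta(X_s,X'_s)\,ds+e^{-r\tau}\Theta(X_\tau,X'_\tau)1_{\{\tau<\infty\}}\Big]\le\Theta(x,x').
\]
In Step 2 choose $R,\delta,N$ so that \eqref{far} and \eqref{psi} hold with $c\Theta$ in place of $\Theta$. Step 3 then gives \eqref{space}, hence equicontinuity. Step 5 is unchanged.
\end{proof}

\section{Uniqueness of the viscosity solution in finite horizon}

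We no longer assume R. The first lemma replaces the search for a loop. Given a compact set $Q$ in a Euclidean space and $\kappa>0$, call \emph{penalty} any finite sum
\[
\pi=\sum_l\delta_l|\cdot-a_l|^2,\qquad a_l\in Q,\quad\delta_l>0,\quad\sum_l\delta_l\le\kappa,
\]
the empty sum included.

\begin{lem}\label{chain}
Let $G_i:Q\to\R$ be continuous, with $S=\sup_{i,z}G_i(z)<\infty$. Let $c_{ij}:Q\to[0,+\infty]$ be arbitrary and let $\eta>0$. Assume that whenever $\pi$ is a penalty, $z$ maximizes $G_i-\pi$ over $Q$, and $G_i(z)>S-\eta$, we have
\begin{equation}\label{pass}
\sup_{j\in\I,\ z'\in Q}\big(G_j-\pi-c_{ij}\big)(z')\ge(G_i-\pi)(z).
\end{equation}
Then there is a sequence $(i_n,z_n)_{n\ge0}$ in $\I\times Q$ such that $(z_n)$ converges, $G_{i_n}(z_n)>S-\eta$ for all $n$, and $\sum_{n\ge1}c_{i_{n-1}i_n}(z_n)\le\eta$.
\end{lem}

\begin{proof}
A \emph{$\pi$-state} is a triple $(i,z,\ell)$ with
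\[
S-\eta<\ell<G_i(z)-\pi(z).
\]
We call $\ell$ its level. A \emph{$\pi$-step} leads from a $\pi$-state $(i,z,\ell)$ to a $\pi$-state $(j,z',\ell')$ with $\ell'\ge\ell+c_{ij}(z')$. If $\pi\le\pi'$, every $\pi'$-step is a $\pi$-step.

From every $\pi$-state $(i,z,\ell)$ some $\pi$-step is possible. Indeed, at a maximum point of $G_i-\pi$ we have $G_i\ge G_i-\pi>\ell>S-\eta$. So \eqref{pass} gives $j,z'$ with $(G_j-\pi-c_{ij})(z')>\ell$, and we take $\ell'=\ell+c_{ij}(z')$.

Let $\pi_0=0$, let $s_0$ be a $\pi_0$-state, and put $\delta_m=\kappa2^{-m-1}$. Suppose a $\pi_m$-state $s_m$ has been chosen. Let $\mathcal R_m$ be the nonempty set of states reachable from $s_m$ by one or more $\pi_m$-steps. Let $S_m\le S$ be the supremum of their levels. In the last step of a path the level may be raised to any value below $G_j(z)-\pi_m(z)$. Therefore
\begin{equation}\label{Sm}
G_j(z)-\pi_m(z)\le S_m\quad\text{for all }(j,z,\ell)\in\mathcal R_m .
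\end{equation}
Choose $s_{m+1}\in\mathcal R_m$ of level greater than $S_m-\delta_m4^{-m}$, and a path leading to it. Let $a_m\in Q$ be its position, and put
\[
\pi_{m+1}=\pi_m+\delta_m|\cdot-a_m|^2 .
\]
The new term vanishes at $a_m$, so $s_{m+1}$ is a $\pi_{m+1}$-state and the construction continues.

Concatenate the paths into an infinite sequence $(i_n,z_n,\ell_n)$. The levels are nondecreasing and lie in $(S-\eta,S)$. This gives the last two assertions. Every term that comes after $s_{m+1}$ is a $\pi_{m+1}$-state and belongs to $\mathcal R_m$. For such a term, \eqref{Sm} gives
\[
S_m-\delta_m4^{-m}<\ell_n<G_{i_n}(z_n)-\pi_{m+1}(z_n)\le S_m-\delta_m|z_n-a_m|^2 .
\]
Hence $|z_n-a_m|<2^{-m}$, and $(z_n)$ is a Cauchy sequence.
\end{proof}

The second lemma concerns a single mode, whose index we omit. We write $L=\partial_t+\A$.

\begin{lem}\label{double}
Let $b,\sigma$ satisfy H1 and let $O'\subset O$ be open. Let $f,\tilde f$ be continuous on $O'\times\R^d$ and $K$-Lipschitz in the last variable. Let $u,w$ be continuous and satisfy
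\[
-Lu\le f(z,\sigma^\top Du),\qquad-Lw\ge\tilde f(z,\sigma^\top Dw)
\]
in the viscosity sense in $O'$. Let $\lambda>0$, $p\in\R$ and $\varphi\in C^2$. If $u+\lambda e^{u-p}-w-\varphi$ has a local maximum at $z_0\in O'$, then at $z_0$,
\[
-L\varphi-K|\sigma^\top D\varphi|\le\sup_q(f-\tilde f)(z_0,q)+\lambda e^{u-p}\big(|f(z_0,0)|+2K^2\big).
\]
\end{lem}

\begin{proof}
Put $s=\lambda e^{u-p}$ and $\hat u=u+s$. The map $y\mapsto y+\lambda e^{y-p}$ is an increasing diffeomorphism of $\R$. Composing test functions with its inverse shows that $-L\hat u\le H(z,\sigma^\top D\hat u)$ in the viscosity sense, where the continuous function $H$ is defined by
\[
H\big(z,(1+s(z))q\big)=(1+s(z))f(z,q)-\tfrac12s(z)|q|^2 .
\]
Adding $|z-z_0|^4$ to $\varphi$, we may assume that the maximum is strict. Maximize
\[
(\hat u-\varphi)(t,x)-w(t,y)-\frac{|x-y|^2}{2\eps}
\]
over a small compact neighbourhood of $(t_0,x_0,x_0)$. The maximum points $(t_\eps,x_\eps,y_\eps)$ tend to $(t_0,x_0,x_0)$, and $|x_\eps-y_\eps|^2/\eps\to0$.

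Let $\zeta_\eps=(x_\eps-y_\eps)/\eps$. We apply the parabolic theorem on sums \cite[Theorem 8.3]{CIL} with time reversed. Its one-sided condition on time derivatives follows from the two differential inequalities. It gives $a\in\R$ and symmetric matrices $X,Y$ such that $(a,\zeta_\eps,X)$ is in the closed superjet of $\hat u-\varphi$ at $(t_\eps,x_\eps)$, $(a,\zeta_\eps,Y)$ is in the closed subjet of $w$ at $(t_\eps,y_\eps)$, and
\[
\begin{pmatrix}X&0\\0&-Y\end{pmatrix}\le\frac3\eps\begin{pmatrix}I&-I\\-I&I\end{pmatrix}.
\]
Subtract the two viscosity inequalities and use the local Lipschitz property of $b,\sigma$:
\begin{equation}\label{sub}
-L\varphi(t_\eps,x_\eps)\le C\frac{|x_\eps-y_\eps|^2}\eps+H(t_\eps,x_\eps,\xi_\eps)-\tilde f(t_\eps,y_\eps,\xi_\eps').
\end{equation}
Here
\[
\xi_\eps=\sigma^\top(t_\eps,x_\eps)\big(\zeta_\eps+D\varphi(t_\eps,x_\eps)\big),\qquad\xi'_\eps=\sigma^\top(t_\eps,y_\eps)\zeta_\eps ,
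\]
so that $\xi_\eps-\xi_\eps'\to\sigma^\top D\varphi(z_0)$.

Near $z_0$ we have $H(z,\xi)\le C(1+|\xi|)-|\xi|^2/C$ and $|\tilde f(z,\xi)|\le C(1+|\xi|)$. Thus \eqref{sub} forces $\xi_\eps$ to stay bounded. Along a subsequence, $\xi_\eps\to(1+s(z_0))q$ for some $q$. In the limit, at $z_0$,
\begin{align*}
-L\varphi&\le(1+s)f(z_0,q)-\tfrac s2|q|^2-\tilde f\big(z_0,(1+s)q-\sigma^\top D\varphi\big)\\
&\le(f-\tilde f)(z_0,q)+K|\sigma^\top D\varphi|+s\big(|f(z_0,0)|+2K|q|-\tfrac12|q|^2\big).
\end{align*}
Since $2K|q|-\frac12|q|^2\le2K^2$, the lemma follows.
\end{proof}

We now combine the two lemmas. A discount rate is included for use in Section 5.

\begin{pro}\label{local}
Assume H1--H3 and let $r\ge0$. Let $u$ be a subsolution and $w$ a supersolution of \eqref{P} with $rv_i$ added to the differential expression. Let $\bar z=(\bar t,\bar x)\in E$ with $\bar t>0$, let $\Lambda$ be $C^2$ near $\bar z$ with $\Lambda(\bar z)>0$, and let $\beta>0$. Suppose that on a neighbourhood of $\bar z$ in $E$, for all $i$:
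\begin{itemize}
\item[(i)] $u_i-w_i\le\Lambda$, and $u_i\le w_i$ at points with $t=T$;
\item[(ii)] $\psi_i(z,u(z),q)-\psi_i(z,w(z),q)\le K\Lambda(z)$ for all $q$, whenever $u_i(z)\ge w_i(z)$;
\item[(iii)] $-\partial_t\Lambda-\A_i\Lambda-K|\sigma_i^\top D\Lambda|\ge(K-r)\Lambda+\beta$.
\end{itemize}
Suppose also that $(u_{j_n}-w_{j_n})(z'_n)\to\Lambda(\bar z)$ for some $j_n\in\I$ and $z'_n\to\bar z$. Then there is a Zeno chain along which $u_{i_n}(z_n)-w_{i_n}(z_n)\ge\Lambda(\bar z)/2$.
\end{pro}

\begin{proof}
Let $Q=\{z\in E:|z-\bar z|\le\rho\}$. Take $\rho<\bar t$ so small that on $Q$ the hypotheses hold, $\Lambda\ge\frac34\Lambda(\bar z)$, and
\[
\tilde g_{ij}:=g_{ij}+p_i-p_j\ge0,
\]
with $p$ given by H3. There are constants such that $0<c_0\le e^{u_i-p_i}\le c_1$ on $Q$ for all $i$. For $\kappa,\lambda>0$ put
\[
G_i=u_i-w_i-\Lambda+\lambda e^{u_i-p_i}-\kappa|\cdot-\bar z|^2,\qquad c_{ij}=\lambda c_0\tilde g_{ij}.
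\]
Then $S=\sup_{i,Q}G_i\in[0,\lambda c_1]$. We check the hypothesis of Lemma \ref{chain} with $\eta=\lambda$.

\emph{Step 1: localization.} If $G_i(z)>S-\lambda$, then
\begin{equation}\label{near}
\kappa|z-\bar z|^2+\big(\Lambda-u_i+w_i\big)(z)\le\lambda(1+c_1),
\end{equation}
and both terms on the left are nonnegative. We require $\lambda(1+c_1)<\min\{\kappa\rho^2,\Lambda(\bar z)/4\}$. Then $|z-\bar z|<\rho$ and
\begin{equation}\label{gap}
u_i(z)-w_i(z)>\Lambda(\bar z)/2 .
\end{equation}
By (i), $t<T$. So $z$ belongs to $O$ and is interior to $Q$.

\emph{Step 2: the obstacle is reached.} Suppose in addition that $z$ maximizes $G_i-\pi$ for a penalty $\pi$. We claim that $u_i(z)\le\overline M_iu(z)$ if $\kappa$ and $\lambda$ are small.

Otherwise $u_i>\overline M_iu$ on a neighbourhood of $z$. There Lemma \ref{double} applies to $u_i,w_i$ with
\[
f=\psi_i(\cdot,u(\cdot),\cdot)-ru_i,\qquad\tilde f=\psi_i(\cdot,w(\cdot),\cdot)-rw_i,\qquad\varphi=\Lambda+\kappa|\cdot-\bar z|^2+\pi .
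\]
Below, $C$ does not depend on $i,z,\pi,\kappa,\lambda$. By (ii), \eqref{near} and H2, the right side in Lemma \ref{double} is at most $(K-r)\Lambda(z)+C\lambda$. The first and second derivatives of $\varphi-\Lambda$ are bounded by $C\kappa$ on $Q$, and $b_i,\sigma_i$ are bounded on $Q$ uniformly in $i$. So by (iii) the left side is at least $(K-r)\Lambda(z)+\beta-C\kappa$. Hence $\beta\le C(\kappa+\lambda)$. We fix $\kappa$ and then $\lambda$ so small that this is false and the requirement of Step 1 is met. This proves the claim.

\emph{Step 3: passing to another mode.} Let $0<\eps<\Lambda(\bar z)/2$. By Step 2 and the continuity of $u_i$, there are points $z'\in Q\cap O$, as near to $z$ as we wish, with $M_iu(z')>u_i(z')-\eps$. By \eqref{gap}, if $z'$ is near enough,
\[
-F_i(z')\le w_i(z')<u_i(z')-\eps .
\]
So the default term is not responsible, and for some $j$,
\[
u_j(z')-g_{ij}(z')>u_i(z')-\eps .
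\]
Since $w_i(z')\ge w_j(z')-g_{ij}(z')$, we obtain at $z'$
\[
u_j-w_j\ge u_i-w_i-\eps,
\]
\[
e^{u_j-p_j}\ge e^{u_i-p_i}(1+\tilde g_{ij}-\eps)\ge e^{u_i-p_i}+c_0\tilde g_{ij}-c_1\eps .
\]
Therefore $G_j(z')-c_{ij}(z')\ge G_i(z')-(1+\lambda c_1)\eps$. Letting $z'\to z$ and $\eps\to0$ gives \eqref{pass}.

Lemma \ref{chain} now provides $(i_n,z_n)$ with $(z_n)$ convergent and $\sum_n\tilde g_{i_{n-1}i_n}(z_n)\le1/c_0$. The partial sums of $g$ and of $\tilde g$ differ by $p_{i_N}-p_{i_0}$, which is bounded. So this is a Zeno chain, and \eqref{gap} holds along it.
\end{proof}

\begin{theo}\label{T1}
Assume H1--H3, and let $u,w\in\C$.
\begin{itemize}
\item[(a)] Let $\psi$ be monotone, $u$ a subsolution and $w$ a supersolution, with $u(T,\cdot)\le w(T,\cdot)$. If $\liminf_n(u_{i_n}-w_{i_n})(z_n)\le0$ along every Zeno chain, then $u\le w$.
\item[(b)] Let $u$ and $w$ be solutions of \eqref{P}. If $\liminf_n|u_{i_n}-w_{i_n}|(z_n)=0$ along every Zeno chain, then $u=w$.
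\end{itemize}
In particular, under Z, system \eqref{P} has at most one solution in $\C$.
\end{theo}

\begin{proof}
Let $\mu$ be a growth exponent for $u$ and $w$, and set
\[
\Lambda_0(t,x)=t^{-1}e^{-\gamma t}(1+|x|^2)^{(\mu+1)/2}\qquad(0<t\le T).
\]
By H1, for large $\gamma$ and all $i$,
\[
-\partial_t\Lambda_0-\A_i\Lambda_0-K|\sigma_i^\top D\Lambda_0|\ge(K+1)\Lambda_0 .
\]
Let $m$ be the supremum over $i$ and $z$ of $(u_i-w_i)/\Lambda_0$ in case (a), and of $|u_i-w_i|/\Lambda_0$ in case (b). It is finite. If the conclusion fails, then $m>0$. The ratio tends to zero, uniformly in the other variables, as $t\to0$ or $|x|\to\infty$. Hence there is a maximizing sequence $(j_n,z_n')$ with $z'_n\to\bar z$ and $\bar t>0$. In case (b) we pass to a subsequence and, if necessary, exchange $u$ and $w$, so that $u_{j_n}(z'_n)>w_{j_n}(z'_n)$.

Apply Proposition \ref{local} with $r=0$, $\Lambda=m\Lambda_0$ and $\beta=\Lambda(\bar z)/2$. Conditions (i) and (iii) are clear. In case (b), (ii) follows from $\|u(z)-w(z)\|_\infty\le\Lambda(z)$. In case (a), if $u_i(z)\ge w_i(z)$, monotonicity gives
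\[
\psi_i(z,u,q)\le\psi_i(z,u\vee w,q)\le\psi_i(z,w,q)+K\Lambda(z).
\]
We obtain a Zeno chain along which $u-w\ge\Lambda(\bar z)/2>0$, contrary to the hypothesis.
\end{proof}

Together with Proposition \ref{compact}, this gives:

\begin{cor}
Assume H1 and H2. Let $\I$ be compact metric, let the switching costs be jointly lower semicontinuous, of any sign, and satisfy \eqref{circ}, and let $F_i:E\to(-\infty,+\infty]$ be arbitrary. Then \eqref{P} has at most one solution in $\C$.
\end{cor}

We turn to the converse. The idea is that an infinite chain of finite cost acts as a second way to default, with a payoff that the system does not prescribe. Under R, let $\mathcal P$ be the set of families $\Phi_i:E\to[-\infty,+\infty)$ such that
\begin{equation}\label{harm}
\Phi_i=\sup_j(\Phi_j-g_{ij})\qquad(i\in\I),
\end{equation}
and such that $F_i^\Phi:=F_i\wedge(-\Phi_i)$ meets the requirements on $F$ in R$(ii)$. At a fixed $z$, \eqref{harm} says that $\Phi$ is max-plus harmonic. The construction of such functions from infinite paths, used below, is that of \cite{AGW}.

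\begin{theo}\label{T2}
Assume H1 and R.
\begin{itemize}
\item[(a)] $V[F]$ solves \eqref{P}, and lies below every supersolution $w\in\C$ with $w(T,\cdot)\ge0$.
\item[(b)] The equicontinuous solutions of \eqref{P} in $\C$ are exactly the values $V[F^\Phi]$, $\Phi\in\mathcal P$.
\item[(c)] Fix any $z_*\in E$. System \eqref{P} has a unique solution in $\C$ if and only if Z holds, and this is the case if and only if
\begin{equation}\label{div}
\sum_{n\ge1}g_{i_{n-1}i_n}(z_*)=+\infty\quad\text{for every sequence }(i_n)\text{ in }\I .
\end{equation}
Otherwise it has a continuum of solutions in $\C$.
\end{itemize}
\end{theo}

\begin{proof}
(a) By Proposition \ref{exist}, only the inequality needs proof. If $w\ge V^{n-1}$, or if $n=0$, then $w_i\ge\ell_i^n$ on $O$. Apply Theorem \ref{T1}(a) to the single mode $i$, with default cost $-\ell_i^n$ and $g_{ii}=+\infty$. It gives $w_i\ge V_i^n$, and we conclude by induction.

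(b) For a sequence of modes $\alpha=(i_n)$ write $c_\alpha=\sum_{n\ge1}g_{i_{n-1}i_n}$. By \eqref{log}, $c_\alpha$ is finite everywhere or nowhere. Also by \eqref{log}, the modes of a Zeno chain form a sequence with finite $c_\alpha$. Conversely, such a sequence with $z_n\equiv z_*$ is a Zeno chain. Thus Z is equivalent to \eqref{div}.

Let $\Phi\in\mathcal P$ and $v=V[F^\Phi]$. Then $v_j\ge\Phi_j$ for all $j$, so $\sup_j(v_j-g_{ij})\ge\Phi_i$ by \eqref{harm}. The obstacles of $v$ formed with $F^\Phi$ and with $F$ therefore coincide, and $v$ solves \eqref{P}.

Conversely, let $v\in\C$ be an equicontinuous solution. By Lemma \ref{trunc}, $M_iv$ is continuous, so $v_i\ge M_iv$ on all of $E$. If $c_\alpha$ is finite, the sequence
\[
v_{i_n}(z)-\sum_{l=1}^ng_{i_{l-1}i_l}(z)
\]
is bounded and nonincreasing. Hence $v_\alpha=\lim_nv_{i_n}$ exists, and $v_\alpha-c_\alpha\le v_{i_0}$. Put
\[
\Phi_i=\sup\{v_\alpha-c_\alpha:\ i_0=i,\ c_\alpha<\infty\},\qquad\sup\emptyset=-\infty .
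\]
Separating the first switch gives \eqref{harm}. Since $-F_i\le-F_i^\Phi\le v_i$, we have the growth bound for $F^\Phi$, and $F^\Phi(T,\cdot)\ge0$. The functions $v_\alpha$ are equicontinuous, so $F^\Phi$ is equicontinuous by Lemma \ref{trunc}. Thus $\Phi\in\mathcal P$.

Let $w=V[F^\Phi]$, which solves \eqref{P} by the above. As $v$ is a supersolution for the default costs $F^\Phi$, part (a) gives $w\le v$. Let $(i_n,z_n)$ be a Zeno chain with $z_n\to z$, and let $\alpha=(i_n)$. Then
\[
w_{i_n}(z)\ge\Phi_{i_n}(z)\ge v_\alpha(z)-\sum_{l>n}g_{i_{l-1}i_l}(z),
\]
so $\limsup_n(v_{i_n}-w_{i_n})(z)\le0$. By equicontinuity we may replace $z$ by $z_n$. Theorem \ref{T1}(a) gives $v\le w$.

(c) Under Z, uniqueness follows from Theorem \ref{T1}. Suppose that Z fails. Let $B_i=\inf\{c_\alpha:i_0=i\}$. Then $B_i=\inf_j(g_{ij}+B_j)$, and $B_{i_*}$ is finite for some $i_*$. For $a\ge0$ put
\[
\Phi_i^a(t,x)=a(T-t)-B_i(t,x).
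\]
This family satisfies \eqref{harm} and $\Phi^a_i\le a(T-t)$. By Lemma \ref{trunc} it belongs to $\mathcal P$. So $v^a=V[F^{\Phi^a}]$ solves \eqref{P}. The operations in \eqref{scheme} do not increase uniform distances, so $a\mapsto v^a_{i_*}(0,0)$ is Lipschitz. It is at least $aT-B_{i_*}(0,0)$, and hence takes a continuum of values.
\end{proof}

In the first two examples, the data other than $g$ are arbitrary subject to H1 and R.

\begin{exa}\label{ex1}
Let $\I=\{1,2,\dots\}$, $\theta>0$, $g_{ii}=+\infty$, and
\[
g_{ij}=\sum_{n=i\wedge j}^{i\vee j-1}n^{-\theta}\qquad(i\ne j).
\]
Every loop has positive cost, and $\inf_jg_{ij}>0$ for each $i$. If $\theta>1$, the sequence $1,2,3,\dots$ has finite cost. If $\theta\le1$, a sequence of finite cost would stay in a finite set, where the costs are bounded away from zero, and this is impossible. So \emph{the solution is unique if and only if $\theta\le1$}. In neither case is there a family with $w_i\ge M_iw+\eps$ for all $i$ and a fixed $\eps>0$, because the loop $n\to n+1\to n$ costs $2n^{-\theta}$.
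\end{exa}

\begin{exa}
Let $\I=\R/\mathbb Z$ and $g_{ij}=\mathrm{dist}(j,i+\omega)$ with $\omega$ irrational. A loop of $n$ switches costs at least $\mathrm{dist}(n\omega,0)>0$, but the sequence $i_n=n\omega$ costs nothing. So the no free loop condition does not give uniqueness, even for a compact set of modes and Lipschitz costs.
\end{exa}

\begin{exa}
Without \eqref{log}, the points $z_n$ in Z must be allowed to move. Let $T=1$ and $b_i=\sigma_i=\psi_i=F_i=h_i=0$. Let $\I=\{2,3,\dots\}$, $t_n=1-1/n$ and $g_{n,n+1}=|t-t_n|$, all other switching costs being infinite. Then \eqref{div} holds at every point. Besides $0$, the system has the solution
\[
v_n(t)=\Big(1-\sum_{l\ge n}(t-t_l)^+\Big)^+ .
\]
Indeed, $v_n$ is continuous, nonincreasing and zero near $t=1$. It satisfies $v_n\ge M_nv$, it is constant for $t<t_n$, and it equals $M_nv$ for $t\ge t_n$.
\end{exa}

\section{Uniqueness of the viscosity solution in infinite horizon}

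\begin{theo}\label{T3}
Assume H1--H4, and let $u,w\in\C_W$.
\begin{itemize}
\item[(a)] Let $\psi$ be monotone, $u$ a subsolution and $w$ a supersolution of \eqref{E}. If $\liminf_n(u_{i_n}-w_{i_n})(x_n)\le0$ along every Zeno chain, then $u\le w$.
\item[(b)] Let $u$ and $w$ be solutions of \eqref{E}. If $\liminf_n|u_{i_n}-w_{i_n}|(x_n)=0$ along every Zeno chain, then $u=w$.
\end{itemize}
In particular, under Z, system \eqref{E} has at most one solution in $\C_W$.
\end{theo}

\begin{proof}
Let $m$ be the supremum of $(u_i-w_i)/W$ in case (a), and of $|u_i-w_i|/W$ in case (b). Suppose $m>0$. The ratio tends to zero at infinity, uniformly in $i$. So there is a maximizing sequence whose points converge to some $\bar x$. In case (b) we may assume that $u-w>0$ along it.

Regard the data, $u$ and $w$ as functions on $[0,1]\times\R^k$ that do not depend on $t$. A test function has zero time derivative at an interior contact point. So $u$ and $w$ are a subsolution and a supersolution of the system in Proposition \ref{local}. Take $\bar z=(\frac12,\bar x)$, a neighbourhood contained in $\{t<1\}$, $\Lambda=mW$ and $\beta=cm$. Condition (i) is clear, (ii) is checked as in Theorem \ref{T1}, and (iii) follows from H4. We get a Zeno chain along which $u-w\ge mW(\bar x)/2$. Dropping the time variable gives a Zeno chain in $\R^k$ that contradicts the hypothesis.
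\end{proof}

Define $\mathcal P$ as before, using the infinite horizon form of R.

\begin{theo}\label{T4}
Assume H1, H4 with $K=0$, and R. Then $V[F]$ is a solution of \eqref{E}, and is the smallest supersolution in $\C_W$. The equicontinuous solutions in $\C_W$ are exactly the values $V[F^\Phi]$, $\Phi\in\mathcal P$. The solution is unique in $\C_W$ if and only if Z, or equivalently \eqref{div}, holds. Otherwise there is a continuum of solutions in $\C_W$.
\end{theo}

\begin{proof}
Follow the proof of Theorem \ref{T2}, with Proposition \ref{exist2} and Theorem \ref{T3} in place of Proposition \ref{exist} and Theorem \ref{T1}, and omit the conditions at time $T$. In part (c) take $\Phi_i^a=a-B_i$. This family belongs to $\mathcal P$ because constants are $o(W)$.
\end{proof}

\end{document}
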